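\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{myDef}{Definition}
\newtheorem{myLemma}{Lemma}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myCoro}{Corollary}
\newtheorem{myRemark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}

\begin{document}
\title{Sharp Communication Limits for Multi-Processor Approximate Message Passing with General Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian linear inverse problems whose measurements are divided among $P$ processor nodes. For multi-processor approximate message passing (MP-AMP), Zhu, Baron, and Beirami showed under a conjectured state evolution that the optimal coding rates grow linearly with the iteration number. An excess mean squared error $\Delta$ then costs $O(\log^2(1/\Delta))$. We prove, without the conjecture, that a constant coding rate gives geometric convergence, and that the optimal cost is $\Theta(\log(1/\Delta))$. We also determine the leading constants of the smallest aggregate rate and of the smallest number of rounds over all interactive protocols. The results cover sparse and discrete priors, for which the optimal estimator is nonlinear. The constant for the rate depends on the first two moments of the posterior variance, and it is attained by coding the entries with unequal precision. The converse rests on a state evolution that remains valid after conditioning on an arbitrary transcript.
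\end{abstract}

\section{Introduction}
\subsection{Motivation}
A signal $x\in\mathbb R^N$ is to be estimated from
\begin{equation}
y=Ax+z,\qquad A\in\mathbb R^{M\times N}.
\end{equation}
Each of $P$ processor nodes holds $M/P$ rows of $(A,y)$ and sends bits to a fusion center. We ask how much communication brings the mean squared error (MSE) within $\Delta$ of the centralized minimum (MMSE). The difference between the two is the excess MSE (EMSE).

Han et al.~\cite{Han} proposed to run approximate message passing (AMP)~\cite{DMM,BM} with compressed messages. Zhu, Baron, and Beirami~\cite{ZBB} optimized the coding rates $R_t$ of that scheme. Their main theorem states that $R^*_{t+1}-R^*_t\to\frac12\log_2(1/\theta)$, where $\theta$ is the convergence factor of centralized AMP. It yields a cost of $O(\log^2(1/\Delta))$. The theorem assumes an unproved lossy state evolution (SE), and it concerns one algorithm, which encodes every message afresh.

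Related questions have been answered in other settings. For contractive optimization algorithms, quantizing differences preserves linear convergence at a fixed rate~\cite{Mag,Mic}, and Lin et al.~\cite{LKH} quantify the effect of the rate on the contraction factor of gradient methods. Worst-case bit complexity is studied in~\cite{TL} for convex optimization and, up to logarithmic factors, in~\cite{Gha} for least squares. Takeuchi~\cite{Tak} proves SE for decentralized AMP with unquantized messages. Kostina and Hassibi~\cite{KH} study causal distributed coding of a given Gauss--Markov source. These results do not settle our question. The posterior mean is in general nonlinear and is not given by a convex program, and the process that a node has to describe depends on the protocol.

\subsection{Contribution and organization}
Let $V$ be the posterior variance in the scalar channel at the fixed point of AMP, and put
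\begin{equation}\label{eq:constants}
\chi=\frac{(\E V)^2}{\E V^2}\in(0,1],\qquad \theta_P=\frac{(P-1)\theta}{P-\theta}<\theta .
\end{equation}

First, we construct a version of MP-AMP with a rigorous SE. It achieves every convergence factor above $\theta_P$, including $\theta$, at a constant coding rate (Theorem~\ref{th:ach}).

Second, and mainly, we prove that the smallest aggregate rate per node and entry, over all interactive protocols, is
\begin{equation}
\frac12\Big(1+\frac{\chi\theta_P}{1-\theta_P}+o(1)\Big)\log_2\frac1\Delta ,
\end{equation}
and that the smallest number of rounds is $(1+o(1))\log(1/\Delta)/\log(1/\theta_P)$ (Theorem~\ref{th:main}). The optimal combined cost is therefore $\Theta(\log(1/\Delta))$.

Several tools are borrowed. Gaussian conditioning is due to Bolthausen~\cite{Bol} and Bayati and Montanari~\cite{BM}. For the sufficiency of the latest Bayes AMP iterate, see~\cite{MW}. Coding by rejection sampling follows~\cite{HJMR}, and decorrelation by weak side information follows~\cite{Mon}. Talagrand's inequality~\cite{Tal} was combined with continuity of entropy in~\cite{PW}. Balancing entropy production against rate is the method of data-rate theorems~\cite{NE,KH}. The main new tool is the conditional SE of Lemma~\ref{lem:cond}.

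Section~\ref{sec:back} fixes the model, Section~\ref{sec:scheme} presents the scheme, Section~\ref{sec:opt} treats arbitrary protocols, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Background}\label{sec:back}
\subsection{Centralized estimation using AMP}
The entries of $x$, $A$, and $z$ are independent, with $x_i\sim X$, $A_{ij}\sim\Nor(0,1/M)$, and $z_i\sim\Nor(0,\sigma_Z^2)$, where $\sigma_Z>0$. We let $N\to\infty$ with $M/N\to\kappa\in(0,\infty)$ and $P\ge2$ fixed.

Let $Y(\tau)=\tau X+W(\tau)$, where $W$ is a standard Brownian motion independent of $X$. This is a scalar channel with signal-to-noise ratio (SNR) $\tau$. Define
\[
\eta(u,\tau)=\frac{\E[Xe^{uX-\tau X^2/2}]}{\E[e^{uX-\tau X^2/2}]},\qquad V(\tau)=\eta'(Y(\tau),\tau),\qquad \mmse(\tau)=\E V(\tau),
\]
where derivatives of $\eta$ are in $u$. Thus $\eta$ is the posterior mean and $V(\tau)$ is the posterior variance. We have $\mmse'(\tau)=-\E V(\tau)^2$~\cite{GWSV}.

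The SNR of AMP follows $s_k=\psi(s_{k-1})$ from $s_0=0$, where $\psi(\tau)=(\sigma_Z^2+\mmse(\tau)/\kappa)^{-1}$. It increases to the smallest fixed point $\gamma$ of $\psi$. With $V=V(\gamma)$, the convergence factor of~\cite{ZBB} is
\begin{equation}
\theta=\psi'(\gamma)=\gamma^2\,\E V^2/\kappa .
\end{equation}
We assume the following throughout.
\begin{itemize}
\item[(A1)] $X$ is nonconstant and sub-Gaussian. For some $B$, we have $\eta'\le B$ and $|\eta''|\le B\eta'$ on $\mathbb R\times[0,\gamma]$.
\item[(A2)] $\theta<1$, and the MMSE per entry converges to $\mmse(\gamma)$.
\end{itemize}
Condition (A2) is the regime considered in~\cite{ZBB}; see~\cite{RP} for the limiting MMSE.

Condition (A1) holds for every nonconstant bounded prior, since $\eta''$ is the third central posterior moment. It also holds for the Bernoulli Gaussian and finite Gaussian mixture priors used in~\cite{ZBB}. For these, components of less than maximal variance have posterior weight $O(e^{-cu^2})$, and the remaining components have posterior means at bounded distance from one another. Hence $\eta'$, $1/\eta'$, and $\eta''$ are bounded.

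\subsection{Multi-processor protocols and their costs}
Node $p$ holds $D_p=(A^p,y^p)$, and $D_{-p}$ denotes the data of the other nodes.

\begin{myDef}[Protocol]
In round $t\in\{1,\dots,T\}$, node $p$ sends one of at most $2^{NR^p_t}$ messages. The message is any function of $D_p$, shared randomness $U$, and the transcript $\Pi_{t-1}$ of all earlier rounds. The fusion center outputs a function $\tilde x$ of $(U,\Pi_T)$. The number $T$ and the rates are finite and do not depend on $N$. We set
\[
\mathrm{EMSE}=\limsup_{N\to\infty}\tfrac1N\E\|\tilde x-x\|^2-\mmse(\gamma),\qquad R_{agg}=\frac1P\sum_{p,t}R^p_t .
\]
\end{myDef}

\begin{myDef}[Optimal costs]
For $b>0$, let $R^*(\Delta)$, $T^*(\Delta)$, and $C_b^*(\Delta)$ be the respective infima of $R_{agg}$, $T$, and $bT+R_{agg}$ over protocols with $\mathrm{EMSE}\le\Delta$.
\end{myDef}

As in~\cite{ZBB}, there is no charge for broadcasts by the fusion center or for running vector quantizers. Functions and products of vectors act entrywise. We write $a\simeq a'$ if $\|a-a'\|^2/N\to0$ in probability. The letter $Z$ denotes an independent standard Gaussian vector. Entropies are in nats.

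\section{Constant Rates Using Incremental Coding}\label{sec:scheme}
Node $p$ keeps a residual $r^p$ and a field $f^p\in\mathbb R^N$, which observes $x$ at SNR $s/P$. All parties keep a degraded copy $m^p$ of $f^p$, whose $i$-th entry has SNR $\Gamma_i/P$. All these quantities start at zero. A round consists of one or more local steps, followed by a transmission.

{\bf Local step:} With $\tau=(s+(P-1)\Gamma)/P$, each node computes
\begin{align}
\hat x^p&=\eta\Big(f^p+\sum_{p'\ne p}m^{p'},\,\tau\Big),&
r^p&\leftarrow y^p-A^p\hat x^p+\frac{s\,\mathcal E[\tau]}{\kappa}\,r^p,\label{eq:local1}\\
s&\leftarrow(\sigma_Z^2+\mathcal E[\tau]/\kappa)^{-1},&
f^p&\leftarrow s\big(\hat x^p/P+(A^p)^\top r^p\big).\label{eq:local2}
\end{align}
The number $\mathcal E[\tau]$ is defined below.

{\bf Transmission:} Given a target $\Gamma^+$ with $\Gamma\le\Gamma^+\le s$, put $\pi=(\Gamma^+-\Gamma)/(s-\Gamma)$ and $\nu=(\Gamma^+-\Gamma)/P$. Then update
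\begin{equation}\label{eq:send}
m^p\leftarrow m^p+\pi(f^p-m^p)+\sqrt{(1-\pi)\nu}\,Z^p,\qquad \Gamma\leftarrow\Gamma^+ .
\end{equation}

{\bf Two phases:} In the first phase, all entries of $\Gamma$ equal a deterministic number. The phase ends at a value $\gamma_0$, and the public vector $\phi=\sum_pm^p$ is stored. In the second phase, $\Gamma_i$ is a prescribed continuous function of $\phi_i$.

In scalar formulas, $\Gamma$ and $\tau$ are evaluated at $Y(\gamma_0)$ in place of $\phi_i$. We define
\begin{equation}\label{eq:stop}
\mathcal E[\tau]=\E V(\tau)=\mmse(\gamma)+\E\int_\tau^\gamma V(\tau')^2\,d\tau' .
\end{equation}
The second equality is the formula for $\mmse'$, applied conditionally on $Y(\gamma_0)$ when $\tau$ is random. By~\eqref{eq:stop} and induction, $s$ increases strictly at every local step and stays below $\gamma$. One local step per round with $\pi=1$ is ordinary lossless MP-AMP.

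\begin{myLemma}[State evolution and coding rate]\label{lem:SE}
After any fixed number of rounds, the empirical law of the entries of $(x,\phi,\sum_pm^p)$ converges in probability, in quadratic Wasserstein distance, to the law of $(X,Y(\gamma_0),Y(\Gamma))$. (In the first phase, omit $\phi$.) If $\sup\Gamma^+<s$, then~\eqref{eq:send} can be implemented with vanishing total variation error at any rate exceeding
\begin{equation}\label{eq:rate}
\frac12\E\log_2\frac{s-\Gamma}{s-\Gamma^+}+\frac{\log_2e}{2}\,\E[\nu X^2].
\end{equation}
\end{myLemma}

\begin{myTheorem}[Geometric convergence at a constant rate]\label{th:ach}
Let $\rho\in(\theta_P,1)$ and
\begin{equation}\label{eq:Rrho}
R>R(\rho):=\frac12\log_2\frac1\rho+\frac12\log_2\Big(1+\chi\theta_P\frac{1-\rho}{\rho-\theta_P}\Big).
\end{equation}
There are constants $C$ and $L$ such that, for every $T$, some $T$-round protocol with all rates equal to $R$ has $\mathrm{EMSE}\le C\rho^T$. It uses at most $L$ local steps per round.
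\end{myTheorem}

The proofs are in Appendices~\ref{app:SE} and~\ref{app:ach}. Since $R(\rho)\to0$ as $\rho\to1$, every positive rate gives geometric convergence.

\section{Properties of Optimal Protocols}\label{sec:opt}
\subsection{Intuition}
This subsection is informal and is not used in the proofs. Let $u$ be a node's mean squared uncertainty about the value to which its field will converge. Let $d_i$ be the additional uncertainty of the fusion center about entry $i$. Near the fixed point, $u\approx\theta_P(u+\bar d)$, where $\bar d$ averages the $d_i$ with weights proportional to the squared posterior variances $V_i^2$.

When $u$ falls by a small amount $\delta$, every entry of the field moves by fresh Gaussian noise of variance $\delta$. By Cauchy--Schwarz, the number of nats per entry needed to track this motion is
\[
\frac1N\sum_i\frac{\delta}{2d_i}\ \ge\ \frac{\chi\delta}{2\bar d}\ \approx\ \frac{\chi\theta_P}{2(1-\theta_P)}\,\frac{\delta}{u},
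\]
with equality when $d_i\propto1/V_i$. Shrinking the $d_i$ to order $\Delta$ costs a further $\frac12\ln(1/\Delta)$ nats. The difficulty is to show that no protocol can anticipate the motion, for instance by sending information about $A^p$ in advance.

\subsection{State evolution conditioned on a transcript}
Fix any protocol, and let round $T+1$ be empty. For the analysis only, run $K$ iterations of lossless MP-AMP on the same data. Let $\hat x$ and $f^p$ be the estimate and the fields computed in the last iteration. We reveal $x$ and a weak auxiliary observation $\Theta$, and define
\[
\F_t=\sigma(x,U,\Theta,\Pi_t),\qquad v^p_t=\E[f^p\mid\F_t,D_p],\qquad m^p_t=\E[f^p\mid\F_t],\qquad \xi^p_t=f^p-v^p_t .
\]
Put $v^p_{-1}=s_Kx/P$. Call a vector \emph{$(t,p)$-local} if it is determined by $\F_t$ and $D_p$.

\begin{myLemma}[Conditional state evolution]\label{lem:cond}
The variable $\Theta$ can be chosen so that the following hold for all $p$ and $0\le t\le T$. Here $a$ is any vector with $\E\|a\|^2=O(N)$.
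\begin{itemize}
\item[(i)] $I(D_p;D_{-p}\mid\F_t)=o(N)$.
\item[(ii)] If $a$ is $(t,p')$-local with $p'\ne p$, then $a^\top(v^p_t-m^p_t)=\op(N)$. If $a$ is $(t,p')$-local for some $p'$, or is $\F_{t+1}$-measurable, then $a^\top\xi^p_t=\op(N)$.
\item[(iii)] For uniformly bounded $\F_t$-measurable weights $\omega_i$ with average $\bar\omega$,
\[
(\omega\xi^p_t)^\top\xi^{p'}_t=1_{\{p=p'\}}\,\bar\omega\|\xi^p_t\|^2+\op(N),\qquad
\|\xi^p_t\|^2=\frac{s_K^2}{\kappa P}\big\|\hat x-\E[\hat x\mid\F_t,D_p]\big\|^2+\op(N).
\]
\item[(iv)] Fix $\Delta>0$ and a discrete variable $\Lambda$ of entropy $O(\ln N)$. Let $\sigma=\|v^p_t-v^p_{t-1}\|/\sqrt N$. On an extended probability space,
\[
v^p_t-v^p_{t-1}\simeq\sigma G,
\]
where $G\sim\Nor(0,I_N)$ is independent of $(\F_t,\ v^p_{t-1}+\sqrt\Delta Z,\ \Lambda)$. For $t=0$, we have $\sigma^2\ge s_1^2\sigma_Z^2/P-\op(1)$.
\end{itemize}
\end{myLemma}

The proof is in Appendix~\ref{app:cond}. Its starting point is that $O(N)$ bits move the conditional law of $A^p$ by only $O(1)$ in Frobenius norm. Such a perturbation has a negligible effect on vectors that node $p$ cannot predict.

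\subsection{The optimal aggregate rate and number of rounds}
\begin{myTheorem}[Sharp limits over all protocols]\label{th:main}
Under (A1) and (A2),
\begin{align}
\lim_{\Delta\to0}\frac{R^*(\Delta)}{\log_2(1/\Delta)}&=r^*:=\frac12\Big(1+\frac{\chi\theta_P}{1-\theta_P}\Big),\label{eq:rstar}\\
\lim_{\Delta\to0}\frac{T^*(\Delta)}{\log_2(1/\Delta)}&=t^*:=\frac1{\log_2(1/\theta_P)}.\label{eq:tstar}
\end{align}
\end{myTheorem}

The proof is in Appendix~\ref{app:main}.

\begin{myCoro}\label{cor:cost}
For every $b>0$, as $\Delta\to0$,
\begin{equation}\label{eq:cost}
r^*+bt^*-o(1)\le\frac{C^*_b(\Delta)}{\log_2(1/\Delta)}\le\inf_{\theta_P<\rho<1}\frac{b+R(\rho)}{\log_2(1/\rho)}+o(1).
\end{equation}
The ratio of the two bounds tends to $1$ as $b\to0$ and as $b\to\infty$. Protocols whose cost is within a fixed factor of $C_b^*(\Delta)$ have a bounded average rate $R_{agg}/T$.
\end{myCoro}
\begin{IEEEproof}
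The bounds follow from Theorems~\ref{th:main} and~\ref{th:ach}. For the ratio, note that $R(\rho)/\log_2(1/\rho)\to r^*$ as $\rho\to1$, and $1/\log_2(1/\rho)\to t^*$ as $\rho\to\theta_P$. For the last claim, $R_{agg}=O(\log(1/\Delta))$ by~\eqref{eq:cost}, while $T=\Omega(\log(1/\Delta))$ by~\eqref{eq:tstar}.
\end{IEEEproof}

\begin{myRemark}
If every local step is charged $b$, the cost is still $\Theta(\log(1/\Delta))$, because $L$ in Theorem~\ref{th:ach} does not depend on $T$.
\end{myRemark}

\subsection{Comparison with linearly growing rates}
The optimal schedule of~\cite{ZBB} has convergence factor $\theta$ and unbounded rates. By~\eqref{eq:Rrho}, the same factor is achieved at any constant rate above
\[
R(\theta)=\tfrac12\log_2(1/\theta)+\tfrac12\log_2\big(1+\chi(P-1)\big).
\]
The linear growth found in~\cite{ZBB} is thus a consequence of encoding each message without reference to earlier ones.

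The factor $\theta$ alone does not determine the communication cost. In terms of $\sigma_\infty^2=1/\gamma$, equation~\eqref{eq:rstar} reads
\[
r^*=\frac12\Big(1+\frac{P-1}{P}\cdot\frac{\mathrm{MMSE}^2}{\kappa\,\sigma_\infty^4\,(1-\theta)}\Big).
\]
For a Gaussian prior, $V$ is constant and $\chi=1$. Whenever $V$ is not constant, as for sparse priors, $r^*$ is strictly smaller than for a Gaussian problem with the same $\theta$ and $P$.

\section{Conclusion}\label{sec:conc}
Approaching the MMSE within $\Delta$ costs $\Theta(\log(1/\Delta))$ in a multi-processor linear system. With suitable parameters, incremental MP-AMP attains either the optimal aggregate rate or the optimal number of rounds to first order. We have not determined the leading constant of the combined cost at intermediate $b$, where the bounds in~\eqref{eq:cost} differ. The case in which $\Delta$ shrinks with $N$ is also not covered.

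\appendices
\section{Gaussian Conditioning}
We need a form of the conditioning argument of~\cite{Bol,BM} that permits arbitrary side information. Let finitely many \emph{blocks} $A_\iota$ be independent copies of $A^1$, independent of a $\sigma$-field $\G$. Let the vectors $z_\iota$ be $\G$-measurable.

Consider a fixed finite sequence of steps. Step $k$ uses a prescribed block $\iota$ and a query $q_k$, determined by $\G$ and earlier outputs. Its outputs are
\begin{equation}\label{eq:generic}
r_k=z_\iota+A_\iota q_k+\beta_kr_{k^-},\qquad h_k=A_\iota^\top r_k-q_k/P .
\end{equation}
Here $\beta_k$ is a constant and $k^-$ is an earlier step of the same block; the term may be absent. Assume that all vectors have norm $\Op(\sqrt N)$.

Within each block, apply Gram--Schmidt to the $q_k$ and to the $r_k$, obtaining unit vectors $e_k$ and $e'_k$. In degenerate cases, choose any new orthogonal direction. Put $c_{kj}=r_k^\top e'_j/\sqrt M$. In this appendix, all indices in a formula belong to one block.

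\begin{myLemma}\label{lem:gauss}
There are i.i.d.\ vectors $G_k\sim\Nor(0,I_N)$, one for each step and independent of $\G$, with the following property. If
\begin{equation}\label{eq:stein}
\tfrac1MG_j^\top q_k=-\beta_kc_{k^-j}+\op(1)\quad\text{for all }j<k,
\end{equation}
then $h_k\simeq\sum_{j\le k}c_{kj}G_j$. If~\eqref{eq:stein} holds at steps $k$ and $l$, then
\begin{equation}\label{eq:gram}
\tfrac1Nh_k^\top h_l=\tfrac1Mr_k^\top r_l+\op(1)=\tfrac1M\big(\|z_\iota\|^2+q_k^\top q_l/P\big)+\op(1).
\end{equation}
\end{myLemma}
\begin{IEEEproof}
At step $k$, expose $A_\iota e_k$ and then $A_\iota^\top e'_k$. Given earlier exposures, the matrix is still i.i.d.\ Gaussian on the orthogonal complements of the exposed directions. Thus $\sqrt MA_\iota e_k$ agrees with a fresh standard Gaussian vector $G'_k$ on the complement of $\{e'_j:j<k\}$. Likewise, $\sqrt MA_\iota^\top e'_k$ agrees with a fresh $G_k$ on the complement of $\{e_j:j\le k\}$.

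The remaining components are fixed by earlier exposures. A fresh Gaussian vector has $\Op(1)$ components along previously chosen directions. Hence
\begin{align*}
A_\iota q_k&\simeq M^{-1/2}\sum_{j\le k}(e_j^\top q_k)G'_j+M^{-1/2}\sum_{j<k}(G_j^\top q_k)e'_j,\\
A_\iota^\top r_k&\simeq\sum_{j\le k}c_{kj}G_j+M^{-1/2}\sum_{j\le k}(r_k^\top G'_j)e_j .
\end{align*}
By~\eqref{eq:stein}, the last term of the first line is $\simeq-\beta_kr_{k^-}$. So $r_k\simeq z_\iota+M^{-1/2}\sum_j(e_j^\top q_k)G'_j$.

The $G'_j$ are asymptotically orthogonal to each other and to $z_\iota$, and $\|G_j'\|^2/M\to1/P$. The last term of the second line is therefore $\simeq q_k/P$. This gives the formula for $h_k$, and~\eqref{eq:gram} follows from the law of large numbers.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:SE}}\label{app:SE}
A local step has the form~\eqref{eq:generic}, with
\[
q_k=x-\hat x^p,\qquad f^p=s_k(x/P+h_k),\qquad \beta_k=s_{k^-}\mathcal E_k/\kappa .
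\]
In this appendix, $\mathcal E_k$ and $s_k$ are the numbers computed at step $k$, and $k^-$ is the node's previous step. Let $\G$ be generated by $x$, $z$, and the noises in~\eqref{eq:send}.

We prove by induction that the rows of $(x,\text{noises},h_1,\dots,h_k)$ have a limiting empirical law in quadratic Wasserstein distance. In this law, the variables $H_j$ corresponding to $h_j$ are centered and jointly Gaussian. They are independent across nodes and independent of $X$ and the noises. Within a node,
\begin{equation}\label{eq:cov}
\E H_jH_k=\lim\tfrac1Mr_j^\top r_k=1/(Ps_k),\qquad j\le k .
\end{equation}
All estimates, fields, and copies are entrywise continuous functions of these rows, with linear growth. They inherit the convergence.

{\bf The scalar model:} Call a variable a \emph{$\delta$-observation} if its conditional law is $\Nor(\delta X,\delta)$. By~\eqref{eq:cov}, each increment of $f^p$ is an $(s_k-s_{k^-})/P$-observation given $X$ and everything earlier.

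Consider the history seen by one party, either a node or the fusion center. We claim that, given $X$ and this history, the gaps $f^{p'}-m^{p'}$ of the other nodes are independent $(s-\Gamma)/P$-observations. Local steps preserve this property. A transmission splits a gap with parameter $\delta$ into a public increment and a new gap. These have means $\pi\delta X$ and $(1-\pi)\delta X$, variances $\pi\delta$ and $(1-\pi)\delta$, and covariance $\pi(1-\pi)\delta-(1-\pi)\nu=0$. Since $\pi$ is public, the claim follows.

The likelihood of node $p$'s history is therefore proportional to
\[
\exp\Big\{X\Big(f^p+\sum_{p'\ne p}m^{p'}\Big)-\tau X^2/2\Big\}.
\]
Adding the conditionally independent increments shows that the sum in the exponent has the law of $Y(\tau)$, jointly with $X$ and $Y(\gamma_0)$. Similarly, $\sum_pm^p$ has the law of $Y(\Gamma)$. In particular, the limiting query $Q_k$ is orthogonal to all functions of the node's history, and $\E Q_k^2=\E XQ_k=\mathcal E_k$.

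{\bf The induction step:} For an earlier step $j$ of the same node, $H_j+X/P$ belongs to the history. Hence
\[
\tfrac1Mh_j^\top q_k\to-\mathcal E_k/(\kappa P)=-\beta_k\lim\tfrac1Mr_j^\top r_{k^-}.
\]
The matrix in~\eqref{eq:cov} is nonsingular, because $s$ increases strictly. So the earlier coefficients $c_{jl}$ converge to its invertible Cholesky factor, and the last display is equivalent to~\eqref{eq:stein}. Lemma~\ref{lem:gauss} and $\E Q_jQ_k=\mathcal E_k$ now give~\eqref{eq:cov} and the Gaussian limit at step $k$.

{\bf Coding:} Let $\mathsf P$ be the conditional law of the increment in~\eqref{eq:send}, and let $\mathsf Q=\prod_i\Nor(0,\nu_i)$, which is public. With $\delta=(s-\Gamma)/P$, the log-likelihood ratio at the actual increment is
\[
\frac12\sum_i\Big[-\ln(1-\pi_i)-Z_i^2+\Big(\sqrt{\pi_i/\delta_i}\,(f^p_i-m^p_i)+\sqrt{1-\pi_i}\,Z_i\Big)^2\Big].
\]
Divided by $N\ln2$, it converges in probability to~\eqref{eq:rate}.

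Choose $R'$ strictly between~\eqref{eq:rate} and the available rate $R$, and let $S=\{d\mathsf P/d\mathsf Q\le2^{NR'}\}$. Draw $\lfloor2^{NR}\rfloor$ shared samples from $\mathsf Q$. The node accepts each with probability $2^{-NR'}1_S\,d\mathsf P/d\mathsf Q$ and sends the first accepted index. Since $\mathsf P(S)\to1$ in probability, some sample is accepted with probability tending to one. Its law is $\mathsf P(\cdot\mid S)$, so the total variation error vanishes. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:ach}}\label{app:ach}
{\bf First phase:} Use one local step per round and a constant $\pi>0$, small enough that~\eqref{eq:rate} is below $R$. After the local step, $s\ge\psi(\Gamma)$. Because $\gamma$ is the smallest fixed point and $\theta<1$, there is $c_0>0$ with $\psi(\tau)-\tau\ge c_0(\gamma-\tau)$ on $[0,\gamma]$. Thus $\gamma-\Gamma$ decays geometrically. We stop at a value $\gamma_0$ close to $\gamma$, chosen below independently of $T$.

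{\bf Second phase:} Fix a small $\varepsilon>0$. In round $t\ge1$ of this phase, make $L$ local steps and transmit with target
\[
\Gamma_t=\max\{\gamma_0,\ \gamma-u_t(1+d)\},\qquad u_t=(\gamma-\gamma_0)\rho^t,
\]
where
\[
d=\frac{c}{\eta'(\phi,\gamma_0)+\varepsilon},\qquad c=\frac{\rho-\theta_P}{\theta_P}\cdot\frac{\E V^2}{\E V}.
\]
We show by induction that $\gamma-s\le u_t$ after the local steps of round $t$. This also gives $\sup\Gamma_t<s$.

Before these steps, $\gamma-s\le u_{t-1}$ and $\gamma-\Gamma\le u_{t-1}(1+d)$. Let $\bar V=\sup_{\gamma_0\le\tau\le\gamma}V(\tau)$. By~\eqref{eq:local2} and~\eqref{eq:stop}, a local step produces a value $s^+$ with
\[
\gamma-s^+\le\frac{\gamma^2}\kappa\E[(\gamma-\tau)\bar V^2]\le\frac{a_1}P(\gamma-s)+\frac{(P-1)a_2}Pu_{t-1},
\]
where $a_1=\gamma^2\E\bar V^2/\kappa$ and $a_2=\gamma^2\E[(1+d)\bar V^2]/\kappa$. As $\gamma_0\to\gamma$, bounded convergence gives $a_1\to\theta$ and
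\[
\frac{(P-1)a_2}{P-a_1}\to\theta_P\Big(1+\frac{c}{\E V^2}\,\E\frac{V^2}{V+\varepsilon}\Big)<\rho .
\]
For $\gamma_0$ close to $\gamma$, we can therefore fix $L$ with $(a_1/P)^L+(P-1)a_2/(P-a_1)\le\rho$. This completes the induction.

{\bf Rate and error:} Entries with $\Gamma_t=\gamma_0$ contribute nothing to~\eqref{eq:rate}. For the others, the following ratio decreases in $s$, so
\[
\frac{s-\Gamma_{t-1}}{s-\Gamma_t}\le\frac{u_{t-1}(1+d)-u_t}{u_td}=\frac1\rho\Big(1+\frac{1-\rho}d\Big).
\]
By Jensen's inequality,~\eqref{eq:rate} is at most
\[
\frac12\log_2\frac1\rho+\frac12\log_2\Big(1+\frac{(1-\rho)(\mmse(\gamma_0)+\varepsilon)}{c}\Big)+O(\gamma-\gamma_0).
\]
This is below $R$ if we take $\varepsilon$ small and then $\gamma_0$ close to $\gamma$.

The fusion center outputs $\eta(\sum_pm^p,\Gamma)$, or zero if that vector has squared norm above $N(\E X^2+1)$. The truncation makes the loss uniformly integrable. By Lemma~\ref{lem:SE} and~\eqref{eq:stop}, the EMSE after round $t$ of the second phase is at most $B^2\E[\gamma-\Gamma_t]=O(\rho^t)$. The first phase has fixed length and is absorbed into $C$. \hfill$\blacksquare$

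\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}
We use Talagrand's inequality~\cite{Tal} in the following conditional form.
\begin{itemize}
\item[(T)] Suppose that the law of $\xi$ given $\G$ has expected relative entropy at most $J$ with respect to $\Nor(0,\nu I)$. From $\xi$, $\G$, and independent randomness, one can construct $\xi'\sim\Nor(0,\nu I)$, independent of $\G$, with $\E\|\xi-\xi'\|^2\le2\nu J$.
\end{itemize}
Lossless MP-AMP is the recursion~\eqref{eq:generic} at each node, with
\begin{equation}\label{eq:plain}
q_k=x-\eta\Big(s_{k-1}\Big(x+\sum_ph^p_{k-1}\Big),s_{k-1}\Big),\qquad\beta_k=s_{k-1}\mmse(s_{k-1})/\kappa .
\end{equation}
Stack all the vectors $q_k,r^p_k,h^p_k,f^p$ into one vector $w$. Since $\eta$ is Lipschitz and $\|A\|_{\rm op}$ has bounded moments, $\E\|w\|^4=O(N^2)$.

{\bf Step 1: Choice of $\Theta$.} Let $\Theta=\sqrt\lambda w+Z'$ with fresh Gaussian noise $Z'$. Let $\HH$ range over the finitely many fields $\F_t$ and $\F_t\vee\sigma(D_p)$, and write $\mathsf M(\HH)=\E\|w-\E[w\mid\HH]\|^2$.

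The sum of the $\mathsf M(\HH)$ is $O(N)$ and is nonincreasing in $\lambda$. Among the values $\lambda=(\ln N)^j/N$ with $0\le j\le\sqrt{\ln N}$, there is therefore one for which replacing $\lambda$ by $\lambda\ln N$ lowers the sum by $O(N/\sqrt{\ln N})$. Fix this $\lambda$. Then $1\le\lambda N=o(N)$ and $I(w;\Theta)=O(\lambda N)$.

Let $\Theta'$ be a further independent observation of $w$ at SNR $\lambda'=\lambda(\ln N-1)$. The I-MMSE relation~\cite{GSV} states that mutual information has derivative $\frac12\mathsf M$ in the SNR. For any random vector $a$, it gives
\[
\tfrac{\lambda'}2\big(\mathsf M(\HH,\Theta')-\mathsf M(\HH,a)\big)\le I(w;\Theta'\mid\HH)-I(w;\Theta'\mid\HH,a)\le I(a;w\mid\HH).
\]
If $I(a;w\mid\HH)=O(\lambda N)$, it follows that $\mathsf M(\HH)-\mathsf M(\HH,a)=O(N/\sqrt{\ln N})$. Multiplying $a$ by a random sign adds at most $\ln2$ to this information. Cauchy--Schwarz therefore yields
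\begin{equation}\label{eq:pin}
\E\big|a^\top(w-\E[w\mid\HH])\big|=O\big((N\E\|a\|^2)^{1/2}(\ln N)^{-1/4}\big)\quad\text{if }I(a;w\mid\HH)=O(\lambda N).
\end{equation}

The $D_p$ are independent given $(x,U)$, and a transcript restricts them to a product set. So they are independent given $(x,U,\Pi_t)$, and
\[
I(D_p;D_{-p}\mid\F_t)\le I(w;\Theta)=O(\lambda N).
\]
This proves (i).

For the first claim of (ii), let $\varsigma\in\{\pm1\}$ be the sign of $a^\top(v^p_t-m^p_t)$. Draw $a'$ afresh from the law of $\varsigma a$ given $(\F_t,D_p)$. Then
\[
\E|a^\top(v^p_t-m^p_t)|=\E[a'^\top(f^p-m^p_t)],\qquad I(a';w\mid\F_t)\le I(D_{p'};D_p\mid\F_t)+\ln2,
\]
and~\eqref{eq:pin} applies.

{\bf Step 2: Replicas.} Fix $p$, an integer $n$, and $1\le t\le T+1$. Given $(\F_t,D_p)$, take $n$ i.i.d.\ versions of $D_{-p}$, the first being the true one. This gives $n$ systems that share node $p$, with $1+n(P-1)$ blocks $D_\iota$ in all. Each system has the original joint law with $\F_t$. Run~\eqref{eq:plain} in each.

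Let a bar denote conditional expectation given $(\F_{t-1},D_\iota)$, where $\iota$ is the block that processes the vector. Put $\tilde q=q-\bar q$, and define $\tilde r$ and $\tilde h$ likewise. The conditioning fixes $A_\iota$ and $z_\iota$, so
\begin{equation}\label{eq:fluct}
\tilde r_k=A_\iota\tilde q_k+\beta_k\tilde r_{k-1},\qquad\tilde h_k=A_\iota^\top\tilde r_k-\tilde q_k/P .
\end{equation}
Moreover, $\tilde q_k$ is obtained from~\eqref{eq:plain} by substituting $h=\bar h+\tilde h$ and subtracting $\bar q_k$. In the first system, $\xi^{p'}_{t-1}=s_K\tilde h^{p'}_K$ for every $p'$.

{\bf Step 3: Replacing the matrices.} Let $S_\iota$ consist of the block's message in round $t$ and of noisy copies of its vectors $\bar q_k,\bar h_k$. The noise is independent Gaussian with variance $1/\ln N$ per entry. When a $(t-1,p')$-local vector $a$ is under consideration, include such a copy of it in the blocks of node $p'$. Also include $v^p_{t-1}+\sqrt\Delta Z$ in $S_p$.

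The matrix $A_\iota$ is independent of $(x,U)$, and the transcript has $O(N)$ bits. The Gaussian capacity bound thus gives $I(A_\iota;\F_{t-1},S_\iota)=O(N\ln\ln N)$. By (T), there is a Gaussian matrix $A'_\iota$, independent of $(\F_{t-1},S_\iota)$, such that $\Xi=A_\iota-A'_\iota$ satisfies $\E\|\Xi\|_F^2=O(\ln\ln N)$.

The matrix $\Xi$ depends only on $(\F_{t-1},D_\iota)$ and private randomness. Hence~\eqref{eq:pin} applies to its right singular vectors $b_1,b_2,\dots$, ordered by decreasing singular value. With $j=\lceil(\ln N)^{1/6}\rceil$,
\[
\|\Xi\tilde q_k\|\le\|\Xi\|_F\Big(\sum_{l\le j}|b_l^\top\tilde q_k|+\frac{\|\tilde q_k\|}{\sqrt j}\Big)=\Op\Big(\frac{\sqrt{N\ln\ln N}}{(\ln N)^{1/12}}\Big).
\]
So $\Xi\tilde q_k\simeq0$. In the same way, $\Xi^\top\tilde r_k\simeq0$.

Let $\G$ be generated by $\F_t$ and all the $S_\iota$. Consider the expected relative entropy of the law of $(A'_\iota)_\iota$ given $\G$, with respect to the product Gaussian law. By the chain rule and data processing, it is at most
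\[
\mathrm{TC}\big((D_\iota)_\iota\mid\F_t\big)+\sum_\iota I(A'_\iota;\F_t\mid\F_{t-1},S_\iota).
\]
Here TC is the expected relative entropy of the conditional joint law with respect to the product of its marginals.

The first term equals $n\,\mathrm{TC}(D_1,\dots,D_P\mid\F_t)$, which is at most $n\sum_{p'}I(D_{p'};D_{-p'}\mid\F_t)$. Each other term is at most $I(D_{p'};D_{-p'}\mid\F_{t-1})$, where $p'$ is the block's node. All are $o(N)$ by (i). A second use of (T) gives i.i.d.\ Gaussian blocks $A''_\iota$, independent of $\G$, with $\E\|A'_\iota-A''_\iota\|_F^2\to0$.

{\bf Step 4: The recursion with the new matrices.} Run~\eqref{eq:fluct} with $A''_\iota$ in place of $A_\iota$ and the noisy copies in place of $\bar q,\bar h$. By Step 3, the Lipschitz property of $\eta$, and $\|A''_\iota\|_{\rm op}=\Op(1)$, each new iterate is $\simeq$ the corresponding old one. The new recursion has the form~\eqref{eq:generic} with $z_\iota=0$. We verify~\eqref{eq:stein} by induction over its steps.

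If the earlier steps satisfy~\eqref{eq:stein}, the current query is $\simeq$ a vector
\[
q(c)=a_1-\eta\Big(a_2+s\sum_lc_lG_l,\ s\Big).
\]
Here $a_1,a_2$ are $\G$-measurable with norms $\Op(\sqrt N)$, $s$ is the SNR of the previous iteration, and $c=\Op(1)$. The nodes of one system use distinct blocks. So for $j$ in the current block, $c_j=c_{k^-j}$.

For deterministic $c$, Gaussian integration by parts shows that
\[
\frac1N\sum_i\Big[G_{j,i}\,q_i(c)+s\,c_j\,\eta'\Big(a_{2,i}+s\sum_lc_lG_{l,i},\ s\Big)\Big]
\]
has mean zero given $\G$. Its conditional variance is $\Op(1/N)$. Since $\eta'$ and $\eta''$ are bounded, it is Lipschitz in $c$ on bounded sets, with constant $\Op(1)$. A finite net shows that it is $\op(1)$ at the random $c$ as well.

The argument of $\eta'$ is $\simeq$ the argument in the original recursion~\eqref{eq:plain}. By Lemma~\ref{lem:SE}, the average of $\eta'$ therefore tends to $\mmse(s)$. This proves~\eqref{eq:stein}.

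{\bf Step 5: Conclusions.} By Lemma~\ref{lem:gauss}, each $\tilde h_K$ is $\simeq$ a combination, with $\Op(1)$ coefficients, of standard Gaussian vectors independent of $\G$. Different blocks use different vectors. The law of large numbers and~\eqref{eq:gram} give the second claim of (ii), and also (iii), at time $t-1$.

For (iv), average $s_K\tilde h^p_K$ over the $n$ systems. Given $(\F_t,D_p)$, the terms are i.i.d.\ with mean $v^p_t-v^p_{t-1}$. The average thus differs from this mean by $O(N/n)$ in expected squared norm. The average is also $\simeq\sum_l\bar c_lG_l$ for some $\bar c=\Op(1)$.

Truncate the entries of $\bar c$ at $\pm N$ and round them to multiples of $1/N$. Then $(\bar c,\Lambda)$ has entropy $O(\ln N)$. By (T), we may replace the $G_l$ by Gaussian vectors independent of $(\G,\bar c,\Lambda)$, at an expected squared cost of $O(\ln N)$. Put $G=\sum_l\bar c_lG_l/\|\bar c\|$, or take a fresh Gaussian vector if $\bar c=0$. Then $G$ is standard Gaussian and independent of $(\G,\Lambda)$. Comparing norms shows that $\|\bar c\|$ approximates $\sigma$. Letting $n\to\infty$ sufficiently slowly proves (iv) for $t\ge1$.

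For $t=0$, subtract no conditional means and keep $z_\iota$ in the recursion. Take $S_\iota=z_\iota$, adjoin $Z$ to $S_p$, and put $A'_\iota=A_\iota$. Since $I(A_\iota;\F_0,S_\iota)\le I(w;\Theta)=o(N)$, the construction of $A''_\iota$ and the rest of the argument apply unchanged. The term $\|z^p\|^2/M\to\sigma_Z^2/P$ in~\eqref{eq:gram} gives the lower bound on $\sigma^2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
The upper bounds follow from Theorem~\ref{th:ach}, with $\rho\to1$ for~\eqref{eq:rstar} and $\rho\to\theta_P$ for~\eqref{eq:tstar}.

For the lower bounds, fix $\theta'\in(0,\theta)$ and $\zeta>0$ with $e^{-2B\zeta}\theta>\theta'$. Put
\[
\alpha=\frac{\theta'}{P-\theta'},\qquad\vartheta=(P-1)\alpha,\qquad\ell=\ln(1/\Delta).
\]
Take a protocol with $\mathrm{EMSE}\le\Delta$, where $\Delta$ is small. Constants $C$, and those in $O(\ln\ell)$, do not depend on $\Delta$, $K$, or the protocol.

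{\bf Step 1: A short prefix linearizes the denoiser.} Before the protocol, run the first phase of Appendix~\ref{app:ach} at rate $1$ until $\gamma-\gamma_0\le\ell^{-2}$. This takes $t_0=O(\ln\ell)$ rounds. The combined protocol ends at time $t_1=t_0+T$. Replace the public vector $\phi$ by zero on the vanishing event $\|\phi\|^2>CN$. Define
\[
\omega_i=\eta'(\phi_i,\gamma)^2/\mu,\qquad\mu=\E\,\eta'(Y(\gamma_0),\gamma)^2,\qquad |a|_\omega^2=\frac1N\sum_i\omega_ia_i^2 .
\]
In probability, $\bar\omega\to1$ and $(\frac1N\sum_i\sqrt{\omega_i})^2\to\chi_0$ for a constant $\chi_0$. As $\Delta\to0$, we have $\mu\to\E V^2$ and $\chi_0\to\chi$.

Let $\tilde\eta_i$ equal $\eta(\cdot,\gamma)$ on $[\phi_i-\zeta,\phi_i+\zeta]$, and extend it continuously with slope $\eta'(\phi_i,\gamma)$. By (A1), all its slopes lie between $e^{-B\zeta}\sqrt{\mu\omega_i}$ and $B$. Put $f=\sum_pf^p$. We claim that for sufficiently large $K$,
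\begin{equation}\label{eq:lin}
\mathbb P\big(\|\hat x-\tilde\eta(f)\|\le\Delta^2\sqrt N\big)\to1,\qquad\limsup_N\tfrac1N\E\|\hat x-\tilde x\|^2\le4\Delta .
\end{equation}

To see this, couple the prefix to its ideal version~\eqref{eq:send}. Continue that version for $K$ lossless rounds, and call the resulting total field $f'$. Let $N\to\infty$ and then $K\to\infty$. By Lemma~\ref{lem:SE}, the MSEs of $\hat x$, $\eta(f,\gamma)$, and $\eta(f',\gamma)$ tend to $\mmse(\gamma)$. By (A2) and the orthogonality principle, all three approach $\E[x\mid A,y]$ in normalized mean square. The second claim in~\eqref{eq:lin} follows.

The function $\eta(\cdot,\gamma)$ is strictly increasing, and the empirical laws of $f$ and $f'$ converge together with their second moments. Hence $\|f-f'\|^2/N\to0$ in probability in the same iterated limit. So $\|\hat x-\tilde\eta(f)\|^2/N$ is asymptotically at most
\[
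B^2\,\E\big(|Y(\gamma)-Y(\gamma_0)|-\zeta\big)_+^2\le Ce^{-\ell^2/C}<\Delta^4/2,
\]
because $X$ is sub-Gaussian. This proves~\eqref{eq:lin}. Fix such a $K$, large enough that also $\gamma-s_K\le\Delta$.

{\bf Step 2: Second moments.} Apply Lemma~\ref{lem:cond} to the combined protocol. For $t_0\le t\le t_1$, define the random numbers
\[
u^p_t=\|f^p-v^p_t\|^2/N,\qquad e^p_t=|f^p-m^p_t|_\omega^2 .
\]
They are bounded in $L^2$. Pass to a subsequence along which they converge jointly in law, and use the same symbols for the limits.

The orthogonality relations (ii) and (iii) give $|v^p_t-m^p_t|^2_\omega\to e^p_t-u^p_t$. For $t>t_0$, they also give
\begin{equation}\label{eq:pyth}
\begin{gathered}
\|v^p_t-v^p_{t-1}\|^2/N\to u^p_{t-1}-u^p_t,\qquad |v^p_{t-1}-m^p_t|_\omega^2\to e^p_t-u^p_{t-1},\\
|m^p_t-m^p_{t-1}|^2_\omega\to e^p_{t-1}-e^p_t .
\end{gathered}
\end{equation}
In particular, almost surely,
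\begin{equation}\label{eq:order}
u^p_t\le u^p_{t-1}\le e^p_t\le e^p_{t-1}.
\end{equation}

Next take $\bar x=\E[\hat x\mid\F_t,D_p]$ and $\bar f=v^p_t+\sum_{p'\ne p}m^{p'}_t$. The vector $f-\bar f$ is the sum of all the $\xi^{p'}_t$ and of the $v^{p'}_t-m^{p'}_t$ with $p'\neq p$. By (ii) and (iii), these summands are asymptotically orthogonal in the weighted inner product, so
\[
|f-\bar f|^2_\omega\to u^p_t+\sum_{p'\ne p}e^{p'}_t .
\]
They are also asymptotically orthogonal to the $(t,p)$-local vector $\sqrt\omega(\tilde\eta(\bar f)-\bar x)$. The lower bound on the slopes of $\tilde\eta$ then gives
\[
\tfrac1N(\tilde\eta(f)-\bar x)^\top\big(\sqrt\omega(f-\bar f)\big)\ge e^{-B\zeta}\sqrt\mu\,|f-\bar f|^2_\omega-\op(1).
\]
By Cauchy--Schwarz and~\eqref{eq:lin},
\begin{equation}\label{eq:slope}
e^{-2B\zeta}\mu\,|f-\bar f|_\omega^2\le(1+\Delta)\|\hat x-\bar x\|^2/N+2\Delta^3+\op(1).
\end{equation}
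Combine this with the second identity in (iii), and note that $s_K^2\mu/\kappa\to\theta$ as $\Delta\to0$. For small $\Delta$, we obtain $u^p_t\ge\frac{\theta'}P(u^p_t+\sum_{p'\ne p}e^{p'}_t)-\Delta/2$. Hence
\begin{equation}\label{eq:couple}
u^p_t\ge\alpha\sum_{p'\ne p}e^{p'}_t-\Delta .
\end{equation}
The proof of~\eqref{eq:slope} also applies to $\bar x=\tilde x$ and $\bar f=\sum_pm^p_{t_1}$. With~\eqref{eq:lin}, it gives
\begin{equation}\label{eq:end}
\E e^p_{t_1}\le C\Delta .
\end{equation}

{\bf Step 3: Entropy balance.} We need two facts about differential entropy.

The first is a continuity bound, as in~\cite{PW}. Let $\mathsf y=v+\sqrt\Delta Z$ with $Z$ independent of $(v,\F)$. If $\E\|\mathsf y'-\mathsf y\|^2=o(N)$, then
\begin{equation}\label{eq:cont}
h(\mathsf y'\mid\F)\le h(\mathsf y\mid\F)+o(N).
\end{equation}
Indeed, the conditional density $\varphi$ of $\mathsf y$ satisfies $-\nabla^2\ln\varphi\preceq I/\Delta$ and $\E\|\nabla\ln\varphi(\mathsf y)\|^2\le N/\Delta$. Expanding the bound $h(\mathsf y'\mid\F)\le-\E\ln\varphi(\mathsf y')$ around $\mathsf y$ gives~\eqref{eq:cont}.

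The second concerns deterministic $\omega$, $m$, $\sigma$, and $d$. If $\E|\mathsf y-m|_\omega^2\le d$ and $G$ is an independent standard Gaussian vector, then
\begin{equation}\label{eq:epi}
h(\mathsf y+\sigma G)\ge h(\mathsf y)+\frac N{2\bar\omega}\Big(\frac1N\sum_i\sqrt{\omega_i}\Big)^2\ln\Big(1+\frac{\bar\omega\sigma^2}d\Big).
\end{equation}
To prove it, let $J_\tau$ be the Fisher information of $\mathsf y+\sqrt\tau G$. Integration by parts and Cauchy--Schwarz give $(\sum_i\sqrt{\omega_i})^2\le J_\tau N(d+\bar\omega\tau)$. Now integrate de Bruijn's identity $\frac{d}{d\tau}h(\mathsf y+\sqrt\tau G)=J_\tau/2$ over $0<\tau\le\sigma^2$.

Along a further subsequence, let
\[
H^p_t=\lim\tfrac1Nh(v^p_t+\sqrt\Delta Z\mid\F_t),\qquad a^p_t=e^p_t-u^p_t+\Delta .
\]
Fix $t>t_0$ and put $\mathsf y=v^p_{t-1}+\sqrt\Delta Z$. By (i), the messages of the other nodes carry $o(N)$ information about $\mathsf y$. So
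\[
h(\mathsf y\mid\F_t)\ge h(\mathsf y\mid\F_{t-1})-NR^p_t\ln2-o(N).
\]
Let $\Lambda=(\sigma',d')$ consist of $\sigma$ and $|\mathsf y-m^p_t|^2_\omega$, rounded up to multiples of $1/N$. Its entropy is $O(\ln N)$. By (iv) and the fourth moment bounds, $\mathsf y+\sigma'G$ differs from $v^p_t+\sqrt\Delta Z$ by $o(N)$ in expected squared norm. Thus~\eqref{eq:cont} gives
\[
h(v^p_t+\sqrt\Delta Z\mid\F_t)\ge h(\mathsf y+\sigma'G\mid\F_t,\Lambda)-o(N).
\]
Apply~\eqref{eq:epi} conditionally on $(\F_t,\Lambda)$, and then remove $\Lambda$ at a cost of $O(\ln N)$. By~\eqref{eq:pyth} and Fatou's lemma,
\begin{equation}\label{eq:balance}
H^p_t\ge H^p_{t-1}-R^p_t\ln2+\frac{\chi_0}2\,\E\ln\frac{a^p_t}{e^p_t-u^p_{t-1}+\Delta}.
\end{equation}

For $1\le t\le t_0$, the same argument gives~\eqref{eq:balance} without its last term, since independent noise does not decrease entropy. The case $t=0$ of (iv), with~\eqref{eq:cont}, gives $H^p_0\ge-C$. Hence $H^p_{t_0}\ge-O(\ln\ell)$.

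For an upper bound at $t\ge t_0$, condition on the rounded value of $|v^p_t+\sqrt\Delta Z-m^p_t|^2_\omega$ and use the Gaussian maximum entropy bound. Since $|\ln\omega_i|\le C(1+|\phi_i|)$ by (A1), this gives $H^p_t\le\frac12\E\ln a^p_t+C$. Together with~\eqref{eq:end}, we obtain
\begin{equation}\label{eq:bdry}
H^p_{t_0}-H^p_{t_1}\ge\ell/2-O(\ln\ell),\qquad\E\ln a^p_{t_0}\ge-O(\ln\ell).
\end{equation}

{\bf Step 4: The aggregate rate.} Join the points $(e^1_t,\dots,e^P_t)$, $t_0\le t\le t_1$, by line segments. By~\eqref{eq:order}, every coordinate is nonincreasing along this path. Define
\[
g^p=e^p-\alpha\sum_{p'\ne p}e^{p'}+2\Delta .
\]
On the segment ending at time $t$,~\eqref{eq:order} and~\eqref{eq:couple} give $g^p\ge e^p-u^p_{t-1}+\Delta\ge\Delta$. Integrating over this segment,
\[
\ln\frac{a^p_t}{e^p_t-u^p_{t-1}+\Delta}
=\ln\frac{a^p_t}{a^p_{t-1}}+\int\frac{-de^p}{e^p-u^p_{t-1}+\Delta}
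\ge\ln\frac{a^p_t}{a^p_{t-1}}+\int\frac{-de^p}{g^p}.
\]
The first terms on the right telescope. Their sum has expectation at least $-\ell-C$, because $a^p_{t_1}\ge\Delta$ and $\E a^p_{t_0}\le C$.

Let $\bar e$ and $\bar g$ denote averages over $p$. Then $(1+\alpha)\,de^p=dg^p+\alpha P\,d\bar e$ and $d\bar g=(1-\vartheta)\,d\bar e\le0$. Since $\frac1P\sum_p1/g^p\ge1/\bar g$,
\[
\frac1P\sum_p\frac{-de^p}{g^p}\ge-\frac1{1+\alpha}\cdot\frac1P\sum_pd\ln g^p-\frac{\alpha P}{(1+\alpha)(1-\vartheta)}\,d\ln\bar g .
\]
The coefficients $\frac1{1+\alpha}$ and $\frac{\alpha P}{(1+\alpha)(1-\vartheta)}$ sum to $1/(1-\vartheta)$.

At the start of the path, $g^p\ge a^p_{t_0}$. At its end, $\E g^p\le C\Delta$ by~\eqref{eq:end}. So by~\eqref{eq:bdry} and Jensen's inequality, each of $\E\ln g^p$ and $\E\ln\bar g$ falls by at least $\ell-O(\ln\ell)$. Summing~\eqref{eq:balance} over $t_0<t\le t_1$ and averaging over $p$ gives
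\[
R_{agg}\ln2\ge\frac\ell2+\frac{\chi_0}2\Big(\frac1{1-\vartheta}-1\Big)\ell-O(\ln\ell).
\]
Let $\Delta\to0$ and then $\theta'\to\theta$, so that $\chi_0\to\chi$ and $\vartheta\to\theta_P$. This proves~\eqref{eq:rstar}.

{\bf Step 5: The number of rounds.} Averaging~\eqref{eq:order} and~\eqref{eq:couple} over $p$ gives $\bar e_t\ge\vartheta\bar e_{t-1}-\Delta$. Hence
\[
C\Delta\ge\E\bar e_{t_1}\ge\vartheta^T\,\E\bar e_{t_0}-\Delta/(1-\vartheta).
\]
By~\eqref{eq:bdry} and Jensen's inequality, $\E\bar e_{t_0}\ge\ell^{-C}-\Delta$. Therefore $T\ln(1/\vartheta)\ge\ell-O(\ln\ell)$. Taking the same limits proves~\eqref{eq:tstar}. \hfill$\blacksquare$

\end{document}
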